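\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\usepackage[margin=1.1in]{geometry}
\setlist[enumerate]{leftmargin=20pt,label=\roman*)}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SMP}{S^{\textup{MP}}_c}
\newcommand{\SML}{S^{\textup{ML}}_c}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Mem}{\operatorname{Mem}}

\title{Optimal Graph Reduction for GNN Training Requires Negative Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Coarsening, sampling and condensation replace a large graph by a small one on which a Graph Neural Network (GNN) is then trained. How large must the small graph be for the training loss to be preserved up to $\eps$, at all values of the parameters? We answer this question for non-linear GNNs of any fixed depth $k$, up to logarithmic factors in $\eps$, with no spectral assumption on the graph and no smoothness assumption on the features.

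The answer depends on the signs of the weights. Merging and averaging nodes requires $\exp(\tilde\Theta(\eps^{-2}))$ super-nodes in the worst case when $k\ge2$. Arbitrary synthetic graphs with nonnegative weights require $\tilde\Theta(\eps^{-2k})$ nodes, so that none of them escapes the neighbor explosion of plain sampling. With negative weights, every graph reduces to $\tilde O(p\,\eps^{-2})$ nodes and edges, where $p$ is the number of parameters. This reduction is computed in linear time without training, and its exponent is optimal even for data with no graph structure.

\section{Introduction}

Training a model on a very large graph is expensive, and a common remedy is to reduce the graph once, before training starts. \textbf{Graph coarsening} merges nodes \cite{loukas,huang}, neighbor sampling keeps a few incoming edges per node \cite{sage}, and graph condensation synthesizes a new graph \cite{gcond}. This paper determines how much such methods can achieve in the worst case.

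\paragraph{Graph Neural Networks.} Let $S\in\RR^{N\times N}$ be a propagation matrix on $N$ nodes and $X\in\RR^{N\times d}$ a matrix of features. A Message-Passing GNN of depth $k$ computes
\begin{equation}\label{eq:gnn}
H^0=X,\qquad Z^l=SH^{l-1},\qquad H^l=\sigma(Z^l\theta_l),\qquad \Phi_\theta(X,S)=H^k,
\end{equation}
where $\sigma$ acts entrywise and $\theta_l\in\RR^{d_{l-1}\times d_l}$. We write $p=\sum_l d_{l-1}d_l$ for the number of parameters. Usual choices of $S$ are mean aggregation $D^{-1}A$ and the GCNconv matrix $(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$ \cite{kipf}, with $A$ and $D$ the adjacency and degree matrices.

\paragraph{Graph reduction and GNNs.} Joly and Keriven \cite{jk} asked whether training on a coarsened graph can be certified to be almost as good as training on the full graph. They introduced an oriented propagation matrix $\SMP$ and bounded the excess loss by the Restricted Spectral Approximation constant of Loukas \cite{loukas}. Their result needs the features to lie in a subspace preserved by $S$ and $\sigma$, and the only activation for which they verify this is the identity. It also does not say how many super-nodes a given accuracy costs. We study the quantitative form of their question: \textbf{what is the smallest graph on which a non-linear GNN can be trained in place of the original one?}

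\paragraph{Contribution.} Table~\ref{tab:main} gives the answer. We construct an oriented propagation matrix $\SML$ with entries of \textbf{both signs} that preserves the whole loss landscape with $\tilde O(p\,\eps^{-2})$ nodes and edges, for every graph and every Lipschitz activation. The size does not depend on $N$ or on the degrees, and its exponent does not depend on the depth.

We then prove that \textbf{the signs are necessary}. There is an undirected tree whose nonnegative reductions all have $\tilde\Omega(\eps^{-2k})$ nodes, however their edges, features and labels are optimized. Below $\tilde\Omega(\eps^{-2(k-2)})$ nodes, nonnegative edges fail whatever loss or lifting is used on the small graph. For uniform coarsenings with $\SMP$, a size independent of $N$ is achievable but is exponential in $\eps^{-2}$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Reduced graph & Worst-case size & \\
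\midrule
Uniform coarsening with $\SMP$, $k\ge2$ & $\exp(\tilde\Theta(\eps^{-2}))$ & Thm.~\ref{thm:merge}\\
Any graph with nonnegative weights & $\tilde\Theta(\eps^{-2k})$ & Thm.~\ref{thm:pos}, Prop.~\ref{prop:plain}\\
Any graph with real weights & $\tilde\Theta(\eps^{-2})$ & Thm.~\ref{thm:train}, Prop.~\ref{prop:signed}\\
\bottomrule
\end{tabular}
\caption{Size needed to preserve the loss up to $\eps$, for mean aggregation and fixed depth $k$. The upper bounds hold for all widths and carry a factor $p$ (a factor $dp$ inside the exponential). The lower bounds already hold with $p$ polylogarithmic in $1/\eps$.}
\label{tab:main}
\end{table}

\paragraph{Related Work.} The framework of \cite{jk} has been extended to other reduction matrices \cite{taxonomy} and to a two-level architecture \cite{core}. The guarantees there still concern linear operations on a preserved subspace. Bollen et al.\ \cite{bollen} preserve the loss of non-linear GNNs \emph{exactly} by collapsing color refinement classes, which gives no reduction when all features are distinct. Our Definition~\ref{def:red} is the approximate version of their notion of equivalence. Guarantees for training on subgraphs have been derived from local graph limits \cite{ars} and from spectral embeddings \cite{ding}. Condensation methods often match gradients along training runs on the full graph \cite{gcond}, and \cite{position} calls for methods that avoid this cost. We know of no earlier reduction for general graphs and non-linear GNNs of size $\eps^{-O(1)}$ with an exponent independent of the depth, and of no earlier lower bound showing neighbor explosion for all synthetic nonnegative graphs.

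The estimator behind our upper bound is not new. The loss of a GNN is a repeatedly nested expectation, for which plain Monte Carlo has a depth-dependent exponent \cite{rainforth}. Multilevel Monte Carlo \cite{heinrich,giles}, applied recursively, removes this dependence: see Syed and Wang \cite{syed}, the derandomized version in \cite{sun}, and the related scheme of \cite{beck}. Multilevel estimators were written as neural networks in \cite{hjkn}. What we add on this side is that one draw of the estimator is a \emph{graph}, on which the unmodified GNN runs, and that it is accurate for all parameters at once. The main new argument of the paper is the lower bound of Theorem~\ref{thm:pos}.

\paragraph{Outline.} Sec.~\ref{sec:back} defines reductions. Sec.~\ref{sec:upper} builds the signed graph and states its guarantees, and Sec.~\ref{sec:lower} gives the lower bounds. All proofs are in App.~\ref{app}.

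\paragraph{Notations.} The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\theta\|=\max_l\|\theta_l\|$. Row $v$ of $H$ is $H_v$. Absolute values and inequalities are entrywise. For a measure $\nu$ we write $\nu(f)=\sum_x\nu(x)f(x)$, and $\TV$ is the total variation distance. The constant $C$ is absolute unless stated otherwise, $C_k$ depends only on $k$, and both may change between lines. A tilde hides factors $C_k\log^{C_k}(p/\eps)$.

\section{Background on Graph Reduction}\label{sec:back}

\paragraph{Training instances.} An \emph{instance} $G=(S,X,w,y)$ consists of a propagation matrix, features, loss weights $w\in\RR^N$ and labels $y_v$. Its loss is
\[
R(\theta)=\sum_v w_v\,\ell\big(\Phi_\theta(X,S)_v,\,y_v\big),\qquad \theta\in\Theta:=\{\theta:\|\theta\|\le1\}.
\]
Typically $w$ is uniform on the training nodes. Another bound on $\|\theta\|$ can be absorbed in $S$.

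\begin{definition}[$\eps$-reduction]\label{def:red}
An instance $G_c=(S_c,X_c,w_c,y_c)$ with $n$ nodes and loss $R_c$ is an \emph{$\eps$-reduction} of $G$ if $\sup_{\theta\in\Theta}|R(\theta)-R_c(\theta)|\le\eps$. Its \emph{size} is $n$ plus the number of nonzero entries of $S_c$. It is \emph{nonnegative} if $S_c\ge0$ and $w_c\ge0$.
\end{definition}

If $\theta_c$ minimizes $R_c$ and $\theta^\star$ minimizes $R$, then
\begin{equation}\label{eq:excess}
R(\theta_c)\le R_c(\theta_c)+\eps\le R_c(\theta^\star)+\eps\le R(\theta^\star)+2\eps.
\end{equation}
This is also how the excess loss is bounded in \cite{jk}. The same holds on any subset of $\Theta$ and with any regularizer. Asking only for \eqref{eq:excess} would allow a method to solve the full problem first and hard-code its solution.

\paragraph{Coarsening.} A \emph{uniform coarsening} partitions the nodes into $n$ super-nodes. The matrix $Q\in\RR^{n\times N}$ averages over each super-node, its pseudo-inverse $Q^+$ copies the value of a super-node to its members, and $\Pi=Q^+Q$. Following \cite{jk}, one sets
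\begin{equation}\label{eq:lifted}
\SMP=QSQ^+,\qquad R_c(\theta)=\sum_v w_v\,\ell\big((Q^+\Phi_\theta(QX,\SMP))_v,\,y_v\big).
\end{equation}

\paragraph{Scale of an instance.} Choose numbers $b^0_v\ge\|X_v\|$, and define the \emph{envelope} and the \emph{scale} by
\[
b^l=|S|\,b^{l-1}\in\RR^N,\qquad M=\sum_v|w_v|(1+b^k_v).
\]
Errors will be measured relative to $M$, which is a constant in the usual cases.

\begin{example}\label{ex:std}
Call $G$ \emph{standard} if $S$ is row-stochastic, $w$ is a probability vector and $\|X_v\|\le1$ for all $v$. This covers mean aggregation. We then take $b^l_v=1$, and $M=2$.
\end{example}

\begin{example}
The GCNconv matrix satisfies $S\ge0$ and $\|S\|\le1$. If $\sum_v\|X_v\|^2\le N$ and $b^0_v=\|X_v\|$, then $\|b^k\|\le\sqrt N$. Hence $M\le1+\sqrt{N/N_{\rm train}}$ when $w$ is uniform on $N_{\rm train}$ nodes, and $\EE M\le2$ when these nodes are chosen uniformly at random.
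\end{example}

\section{Message-Passing on signed graphs}\label{sec:upper}

Neighbor sampling needs about $\eps^{-2}$ neighbors per node, each computed to accuracy $\eps$, and these costs multiply across layers. We will use many crude neighbors and correct their bias with a few accurate ones. A correction is a difference between two versions of one node, and it is realized by a positive and a negative edge.

\subsection{A signed propagation matrix}\label{sec:constr}

Fix $\alpha\in(0,1]$ and put $q_t=\lceil(72/\alpha)(4e^\alpha)^t\rceil$ for $t\ge0$.

\paragraph{Multilevel samples.} Consider real numbers $a_u$ and $\beta_u\ge0$, and let $\beta=\sum_u|a_u|\beta_u$ and $\pi_u=|a_u|\beta_u/\beta$. A \emph{sample of level $j\ge1$} is the following list of terms. For each $i=1,\dots,j+1$, draw $q_{j+1-i}$ independent indices from $\pi$. Each draw $u$ creates
\[
\text{a term $(u,i)$ with coefficient }\frac{a_u}{q_{j+1-i}\,\pi_u},\qquad\text{a term $(u,i-1)$ with the opposite coefficient.}
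\]
Terms $(u,0)$ are discarded. If $\beta=0$, the list is empty.

\paragraph{Trees.} For a node $v$, a layer $1\le l\le k$ and a level $j\ge1$, we define a random tree $T(v,l,j)$. Its root has feature $X_v$, and messages travel only from children to parents.
\begin{enumerate}
\item If $l=1$, the root has one child, with feature $(SX)_v$ and edge weight $1$.
\item If $l\ge2$, take a sample of level $j$ with $a_u=S_{vu}$ and $\beta_u=b_u^{l-1}$. For each term $(u,i)$, attach an independent copy of $T(u,l-1,i)$ to the root, with the coefficient as edge weight.
\end{enumerate}

\paragraph{The reduced graph.} Given $J\ge1$, take a sample of level $J$ with $a_v=w_v$ and $\beta_v=1+b^k_v$. For each term $(v,i)$, create an independent copy of $T(v,k,i)$. Its root receives the label $y_v$ and the coefficient as loss weight. All other loss weights are zero. We call this forest $G_c^{\rm ML}$ and its weight matrix $\SML$. The construction never evaluates the GNN.

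\subsection{Guarantees for non-linear Message-Passing}

\begin{assumption}\label{ass:sigma}
The activation $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.
\end{assumption}

This includes ReLU and $\tanh$. For a random vector $Y$, let $\tau(Y)$ be the least $s\ge0$ such that $\EE\cosh(\lambda\|Y\|)\le e^{\lambda^2s^2/2}$ for all $\lambda$. This sub-Gaussian norm does not involve the dimension.

\begin{theorem}\label{thm:mp}
Under Assumption~\ref{ass:sigma}, fix $\theta\in\Theta$ and run the GNN on $T(v,l,j)$. The message $\hat Z$ and the representation $\hat H$ of the root at layer $l$ satisfy
\[
\tau(\hat H-H^l_v)\le\tau(\hat Z-Z^l_v)\le2^{-j}b^l_v.
\]
The tree has at most $2(C/\alpha^2)^{l-1}(4e^{2\alpha})^j$ nodes.
\end{theorem}

\begin{proof}[Sketch of proof]
In expectation the levels telescope, so the bias is that of the most accurate level. A difference between levels $i$ and $i-1$ has size $O(2^{-i})$, so about $4^{j-i}$ draws suffice for it. Each draw costs about $4^i$ nodes, and every level costs about $4^j$. See App.~\ref{app:mp}.
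\end{proof}

\subsection{GNN training on the reduced graph}

\begin{assumption}\label{ass:loss}
For every label $y$ of $G$, the function $\ell(\cdot,y)$ is $1$-Lipschitz and $|\ell(0,y)|\le1$.
\end{assumption}

The cross-entropy satisfies this after rescaling.

\begin{theorem}\label{thm:train}
Let $G$ be any instance, $\eps,\delta\in(0,1)$ and $\Lambda=\log(3p/(\eps\delta))$. Under Assumptions~\ref{ass:sigma} and~\ref{ass:loss}, for suitable $J$ and $\alpha$ depending only on $k,p,\eps,\delta$, the forest $G_c^{\rm ML}$ has size at most
\begin{equation}\label{eq:size}
\frac{p\,\Lambda}{\eps^2}\Big(C+\frac{C\Lambda}{k}\Big)^{2k},
\end{equation}
and it is an $\eps M$-reduction of $G$ with probability at least $1-\delta$. On that event, $R(\theta_c)-R(\theta^\star)\le2\eps M$. Building the forest takes $O((k+d)(N+E)+nd)$ operations, where $E$ is the number of nonzero entries of $S$.
\end{theorem}

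\paragraph{Other architectures and gradients.} Consider more generally a recursion
\[
U^0_v=X_v,\qquad U^l_v=F_l\big(\vartheta,X_v,(SU^{l-1})_v\big),\qquad R(\vartheta)=\sum_vw_vF_{k+1}(\vartheta,y_v,U^k_v),
\]
with $\vartheta$ in the unit ball of a norm on $\RR^p$. Suppose that for all $l\le k+1$, all $\vartheta,\vartheta',a,a'$, and all $x$ in the unit ball (all labels $x$ if $l=k+1$),
\begin{equation}\label{eq:general}
\|F_l(\vartheta,x,0)\|\le\kappa,\qquad\|F_l(\vartheta,x,a)-F_l(\vartheta',x,a')\|\le\kappa(1+\|a\|)^\kappa\big(\|a-a'\|+\|\vartheta-\vartheta'\|\big).
\end{equation}

\begin{corollary}\label{cor}
For a standard instance and a recursion satisfying \eqref{eq:general}, a forest $G_c^{\rm ML}$ of size at most $C_{k,\kappa}\,p\,\eps^{-2}\Lambda^{2k+1}$ satisfies $\sup_\vartheta|R-R_c|\le\eps$ with probability at least $1-\delta$. In particular:
\begin{enumerate}
\item this holds when $H^l_v$ is a multilayer perceptron, with bounded weights and biases and a Lipschitz activation, applied to $(H_v^{l-1},(SH^{l-1})_v)$;
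\item for the model \eqref{eq:gnn}, if $\sigma'$ and $\nabla\ell$ are also Lipschitz, a size of the same order gives $\sup_{\Theta}\|\nabla R-\nabla R_c\|_F\le\eps$.
\end{enumerate}
\end{corollary}

Item i) covers skip connections and GraphSAGE-type updates with mean aggregation. Item ii) achieves gradient matching, the goal of \cite{gcond}, at all parameters simultaneously.

\section{Lower bounds}\label{sec:lower}

All lower bounds hold in the following \emph{ReLU setting}: $\sigma$ is ReLU, the output is scalar, $\ell(z,y)=|z-y|$, the depth $k$ is fixed, and $\eps\le\eps_0(k)$. The input dimension and hidden widths, specified in App.~\ref{app:probes}, are at most $\log^{C_k}(1/\eps)$. Theorem~\ref{thm:train} therefore gives size $\tilde O(\eps^{-2})$ on all the instances below. This cannot be improved.

\begin{proposition}\label{prop:signed}
In the ReLU setting, there is a standard instance with $S=I$ whose $\eps$-reductions all have size at least $\eps^{-2}/\log^{C_k}(1/\eps)$.
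\end{proposition}

\subsection{Nonnegative graphs}

\begin{theorem}\label{thm:pos}
In the ReLU setting, there is an instance $G$ on an undirected unweighted tree, with $\|X_v\|\le1$, $y=0$, $w$ uniform on a training set, and $S$ either mean aggregation or GCNconv, such that the following hold.
\begin{enumerate}
\item Every nonnegative $\eps$-reduction of $G$ has at least $\eps^{-2k}/\log^{C_k}(1/\eps)$ nodes.
\item Let $k\ge3$. For every $S_c\ge0$ on fewer than $\eps^{-2(k-2)}/\log^{C_k}(1/\eps)$ nodes and every $X_c$, there is $\theta^\circ\in\Theta$ with
\[
\Phi_{\theta^\circ}(X_c,S_c)=0\qquad\text{and}\qquad R(\theta^\circ)-R(\theta^\star)>\eps.
\]
\end{enumerate}
\end{theorem}

The small graph may be dense, directed, unnormalized and unrelated to $G$. In ii), its outputs are the same at $\theta^\circ$ and at the true minimizer $\theta^\star=0$, so no objective built from them separates the two. For a lifted objective such as \eqref{eq:lifted}, $\theta^\circ$ is even a global minimizer. This applies to all five propagation matrices compared in \cite{jk}.

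\begin{proof}[Sketch of proof]
In the tree, a path from the root spells a word of $k$ letters, from an alphabet of size $m\approx\eps^{-2}$, and the word is stored in the features at its end. A nonnegative graph defines a random walk. Small GNNs can check three properties of this walk: it ends on a valid word, each letter is nearly uniform before its step, and each letter is nearly determined after its step. Without negative weights, violations at different nodes cannot cancel. The three properties force the word to be nearly uniform, so the walk has at least $m^k/2$ endpoints. For ii), one network runs many checks in parallel and outputs zero at any node that fails. See App.~\ref{app:pos}.
\end{proof}

Item i) is matched by plain neighbor sampling, through the usual analysis of nested Monte Carlo.

\begin{proposition}\label{prop:plain}
Under Assumptions~\ref{ass:sigma} and~\ref{ass:loss}, for $\eps\in(0,1)$, every instance with $S\ge0$ and $w\ge0$ has a nonnegative $\eps M$-reduction of size at most $C_k\,p\,\eps^{-2k}\log(2/\eps)$.
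\end{proposition}

\subsection{Coarsened graphs}

\begin{theorem}\label{thm:merge}
\begin{enumerate}
\item Under Assumptions~\ref{ass:sigma} and~\ref{ass:loss}, for $\eps\in(0,1)$, every standard instance has a uniform coarsening with $\log n\le C_k\,dp\,\eps^{-2}\log^{2k+2}(3p/\eps)$ such that
\[
\|\Phi_\theta(X,S)_v-(Q^+\Phi_\theta(QX,\SMP))_v\|\le\eps\qquad\text{for all $v$ and all $\theta\in\Theta$}.
\]
In particular, the loss \eqref{eq:lifted} satisfies $\sup_\Theta|R-R_c|\le\eps$.
\item In the ReLU setting with $k\ge2$, there is a standard instance for which every uniform coarsening with $\sup_\Theta|R-R_c|\le\eps$ has $\log n\ge\eps^{-2}/\log^{C_k}(1/\eps)$.
\end{enumerate}
\end{theorem}

The obstruction in ii) is that averaging many neighborhoods erases their fluctuations, which a ReLU detects.

\section{Conclusion}

We determined the dependence on the accuracy of the size of a training graph for three kinds of reduction. Joly and Keriven \cite{jk} obtained their guarantees by orienting the edges of the small graph. We showed that the optimal size also calls for negative edges, and that with them the exponent of $\eps$ is the same as for data with no graph structure.

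Several limits remain. The bound \eqref{eq:size} is exponential in the depth, its constants are not optimized, and we have not shown that the factor $p$ is needed. The signed forest preserves the training objective, but predictions on all original nodes still require a forward pass on $G$. Attention layers are not covered. Finally, the lower bounds are worst-case statements and we ran no experiments, so the gain on practical graphs remains to be measured.

\appendix
\section{Proofs}\label{app}

We first record two elementary facts.

\begin{lemma}\label{lem:env}
Under Assumption~\ref{ass:sigma}, the vectors $Z^l_v$ and $H^l_v$ have norm at most $b^l_v$ and are $l\,b^l_v$-Lipschitz functions of $\theta\in\Theta$. With Assumption~\ref{ass:loss}, $R$ is $kM$-Lipschitz.
\end{lemma}
\begin{proof}
Use induction on $l$, the identity $b^l_v=\sum_u|S_{vu}|b_u^{l-1}$, and
\[
\|H^l_v(\theta)-H^l_v(\theta')\|\le\|Z^l_v(\theta)-Z^l_v(\theta')\|+b^l_v\|\theta_l-\theta'_l\|.\qedhere
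\]
\end{proof}

The use of $\cosh$ in the next lemma follows Pinelis \cite{pinelis}.

\begin{lemma}\label{lem:tau}
The functional $\tau$ is a norm, and it is monotone in $\|Y\|$. Moreover:
\begin{enumerate}
\item $\|\EE Y\|\le\tau(Y)\le\sup\|Y\|$, and $\PP(\|Y\|>t\,\tau(Y))\le2e^{-t^2/2}$ for $t>0$;
\item if $\tau(Y)\le s$ conditionally on each value of another variable, then $\tau(Y)\le s$;
\item for independent $Y_i$, $\tau\big(\sum_i(Y_i-\EE Y_i)\big)^2\le4\sum_i\tau(Y_i)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\{\tau\le1\}$ is convex since $y\mapsto\cosh(\lambda\|y\|)$ is convex, which gives the triangle inequality. For i), let $\lambda\to0$ to get $\EE\|Y\|^2\le\tau(Y)^2$, then use $\cosh t\le e^{t^2/2}$ and Markov's inequality. Item ii) is immediate.

For iii), the function $t\mapsto\cosh\sqrt t$ is convex and $\|x\pm y\|^2=\|x\|^2+\|y\|^2\pm2\langle x,y\rangle$. So, for given norms, $\frac12(\cosh\|x+y\|+\cosh\|x-y\|)$ is largest for parallel vectors, where it equals $\cosh\|x\|\cosh\|y\|$. By induction, $\tau^2$ is subadditive on sums of independent symmetric vectors. Apply this to $Y_i-Y_i'$, with $Y_i'$ independent copies, and conclude by Jensen's inequality and $\tau(Y_i-Y_i')\le2\tau(Y_i)$.
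\end{proof}

\subsection{Proof of Theorem~\ref{thm:mp}}\label{app:mp}

\begin{lemma}\label{lem:ml}
Let $h_u$ be vectors and $h_u^{(i)}$ random vectors, with $h_u^{(0)}=0$ and $\tau(h_u^{(i)}-h_u)\le2^{-i}\beta_u$ for all $i\ge0$. In a sample of level $j$, replace each term $(u,i)$ by its coefficient times an independent copy of $h_u^{(i)}$, and let $Y$ be the sum. Then $\tau(Y-\sum_ua_uh_u)\le2^{-j}\beta$.
\end{lemma}
\begin{proof}
If $\beta_u=0$, then $h_u=h_u^{(i)}=0$. We may thus ignore indices with $a_u\beta_u=0$ and assume $\beta>0$. The levels telescope to $\EE Y=\sum_ua_u\EE h_u^{(j+1)}$, whence $\|\EE Y-\sum_ua_uh_u\|\le2^{-j-1}\beta$.

Since $|a_u|/\pi_u=\beta/\beta_u$, one draw at level $i$ contributes a vector with $\tau\le3\cdot2^{-i}\beta/q_{j+1-i}$. The draws are independent, and $\sum_{t\ge0}e^{-\alpha t}\le2/\alpha$. By Lemma~\ref{lem:tau},
\[
\tau(Y-\EE Y)^2\le36\beta^2\sum_{i=1}^{j+1}\frac{4^{-i}}{q_{j+1-i}}\le4^{-j-1}\beta^2\,\frac\alpha2\sum_{t\ge0}e^{-\alpha t}\le4^{-j-1}\beta^2.
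\]
Adding the bias and the fluctuation gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mp}]
The first inequality holds because $z\mapsto\sigma(z\theta_l)$ is $1$-Lipschitz. For the second, $\hat Z$ is exact when $l=1$. For $l\ge2$, apply Lemma~\ref{lem:ml} with $h_u=H_u^{l-1}$, and with $h_u^{(i)}$ the representation of the root of $T(u,l-1,i)$ at layer $l-1$. Its hypothesis holds by induction for $i\ge1$, and by Lemma~\ref{lem:env} for $i=0$.

For the size, put $\lambda=4e^{2\alpha}\le4e^2$. If every $T(u,l-1,i)$ has at most $c\lambda^i$ nodes, with $c\ge1$, then $T(v,l,j)$ has at most
\begin{equation}\label{eq:rec}
1+\sum_{t=0}^j2q_t\,c\lambda^{j+1-t}\le1+\frac{288}\alpha\,c\lambda^{j+1}\sum_{t\ge0}e^{-\alpha t}\le\frac C{\alpha^2}\,c\lambda^j
\end{equation}
nodes. The induction starts with $c=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:train} and Corollary~\ref{cor}}\label{app:train}

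\begin{proof}[Proof of Theorem~\ref{thm:train}]
Take $J=\lceil\log_4(C_0kp\Lambda/\eps^2)\rceil$, with $C_0$ a large absolute constant, and $\alpha=k/(k+J)$. Since $k\le p$, we have $J\le C(\Lambda+\log C_0)$.

\emph{One parameter.} Fix $\theta$. Let $h_v=\ell(H^k_v,y_v)$, and for $i\ge1$ let $h_v^{(i)}$ be the loss at the root of $T(v,k,i)$. By Theorem~\ref{thm:mp} and $|h_v|\le1+b^k_v$, Lemma~\ref{lem:ml} applies with $\beta_v=1+b^k_v$. It gives $\tau(R_c(\theta)-R(\theta))\le2^{-J}M$, so
\[
\PP\big(|R_c(\theta)-R(\theta)|>\eps M/2\big)\le2\exp(-\eps^24^J/8)\le2\exp(-C_0kp\Lambda/8).
\]

\emph{All parameters.} In a sample of level $j$, the sum over all terms of $|\text{coefficient}|\cdot\beta_u$ is at most $2(j+1)\beta$. All samples in the forest have $j+1\le J+k$. By induction on $l$, the forest thus has scale at most $KM$, where $K=(2(J+k))^k$. By Lemma~\ref{lem:env}, $R-R_c$ is $2kKM$-Lipschitz.

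Take a net of radius $\eps/(4kK)$ in $\Theta$. As $\Theta$ is the unit ball of a norm on $\RR^p$, there is one with at most
\[
(12kK/\eps)^p\le\exp\big(Ckp(\Lambda+\log C_0)\big)
\]
points. For $C_0$ large, a union bound gives $|R-R_c|\le\eps M/2$ on the net with probability at least $1-\delta$. Then $|R-R_c|\le\eps M$ on $\Theta$.

\emph{Size and cost.} One more application of \eqref{eq:rec} gives $n\le2(C/\alpha^2)^k4^Je^{2\alpha J}$. Since $\alpha J\le k$, $1/\alpha=1+J/k$, and a forest has fewer edges than nodes, this proves \eqref{eq:size}. Computing $SX$, the envelopes and alias tables for all sampling distributions costs $O((k+d)(N+E))$. Each node of the forest then costs $O(d)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:general}, there is $\Xi=\Xi(k,\kappa)\ge1$ that bounds all states and all values of $F_{k+1}$ on $G$, as well as the factor $\kappa(1+\|a\|)^\kappa$ at every argument $a$ that occurs on $G$. Build the forest with $b\equiv1$. A sample does not change if all $\beta_u$ are multiplied by a constant. We can therefore repeat the induction of Theorem~\ref{thm:mp} with $\beta_u=\Xi^{l-1}$, using \eqref{eq:general} with $a$ the exact message. It gives $\tau(\hat U-U_v^l)\le2^{-j}\Xi^l$, and then $\tau(R_c-R)\le2^{-J}\Xi^{k+1}$.

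On the forest, features lie in the unit ball, and $\|w_c\|_1$ and the absolute row sums are at most $2(J+k)$. By \eqref{eq:general} and induction on $l$, $R-R_c$ is $(2(J+k))^{C_{k,\kappa}}$-Lipschitz. The net argument applies with $4^J$ of order $C_{k,\kappa}\,p\Lambda/\eps^2$.

For i), take $U^l_v=(H^0_v,\dots,H^l_v)$, which is a function of $X_v$ and $(SU^{l-1})_v$ satisfying \eqref{eq:general}. For ii), take $\vartheta=(\theta,\zeta)\in\RR^{2p}$ with $\|\zeta\|_F\le1$, and let $U^l$ consist of $H^l$ and its derivative in the direction $\zeta$. The maps are
\[
(a,\dot a)\mapsto\big(\sigma(a\theta_l),\ \sigma'(a\theta_l)\odot(\dot a\theta_l+a\zeta_l)\big),\qquad(h,\dot h)\mapsto\langle\nabla\ell(h,y),\dot h\rangle.
\]
They satisfy \eqref{eq:general} because $\sigma'$ and $\nabla\ell$ are bounded and Lipschitz. The resulting objective is $\langle\nabla R(\theta),\zeta\rangle$, and we take the supremum over $\zeta$.
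\end{proof}

\subsection{Probes}\label{app:probes}

This subsection prepares all the lower bounds. From now on, $C$ may depend on $k$. Let $C_*=C_*(k)$ be large and let $r$ be the largest integer with $2^{r/2}r^{C_*}\eps\le1$. Put
\[
m=2^r,\qquad B=r(r+1)/2,\qquad d=1+kB.
\]
We write $\eta$ for any quantity bounded by $r^C\eps$, where, as in all bounds $r^C$ below, $C$ does not depend on $C_*$. Choosing $C_*$ last, we have as $\eps\to0$
\[
\eta\sqrt m\to0,\qquad m\ge\eps^{-2}/\log^{C_k}(1/\eps).
\]
The hidden widths are $r^C$, large enough for the networks below. Unused channels are set to zero.

\paragraph{Alphabet.} Let $\Gamma=\{(a_ia_j)_{i\le j}:a\in\{0,1\}^r\}\subset\{0,1\}^B$. It has $m$ elements, and we let $\gamma$ be its uniform measure. For $I\subset\{1,\dots,B\}$, put $\chi_I(g)=(-1)^{\sum_{j\in I}g_j}$. The next lemma is the classical fourth-moment property of quadratic Reed--Muller codes.

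\begin{lemma}\label{lem:khin}
For $I$ uniformly random and any signed measure $\nu$ on $\Gamma$, $\EE_I\,\nu(\chi_I)^2=\|\nu\|^2$ and $\EE_I|\nu(\chi_I)|\ge\|\nu\|/\sqrt3$.
\end{lemma}
\begin{proof}
The identity is the orthogonality of characters. Among four distinct points of $\{0,1\}^r$, some point is singled out by at most two coordinates. Hence some polynomial of degree at most $2$ has an odd sum over the four points. Constants have an even sum, so some monomial $a_ia_j$ has an odd sum. Thus four elements of $\Gamma$ add up to zero modulo $2$ only if they coincide in pairs. This gives $\EE_I\,\nu(\chi_I)^4\le3\|\nu\|^4$, and H\"older's inequality concludes.
\end{proof}

\paragraph{Probes.} Split $z\in\RR^d$ into a coordinate $z_0$ and $k$ blocks of length $B$. Call $z$ \emph{valid} if $z=t(1,g_1,\dots,g_k)$ with $t\ge0$ and $g_l\in\Gamma$. A \emph{probe} is a function $f(z)=\sum_sc_s\sigma(\langle a_s,z\rangle)$ in which the number of terms, the $|c_s|$ and the $\|a_s\|$ are at most $r^C$. We call the functions $\sigma(\langle a_s,\cdot\rangle)$ its \emph{units}. We will use the probes $\sigma(z_0)$,
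\[
\varphi_j(z)=2\sigma(z_j)-\sigma(z_0),\qquad
\psi_{l,I}(z)=(1-\gamma(\chi_I))\,\sigma(z_0)+\sum_{s=0}^{B-1}c_s\,\sigma\Big(\sum_{j\in I}z^{(l)}_j-sz_0\Big),
\]
where $z^{(l)}$ is block $l$, $c_0=-2$ and $c_s=4(-1)^{s+1}$ for $s\ge1$. By piecewise linear interpolation, $\psi_{l,I}(1,g_1,\dots,g_k)=\chi_I(g_l)-\gamma(\chi_I)$. One more probe measures validity.

\begin{lemma}\label{lem:round}
There is a probe $\Delta$, vanishing on valid vectors, such that every $z$ has a valid \emph{rounding} $z'$ with $z_0'=\sigma(z_0)$ and $\|z-z'\|_1\le\Delta(z)$.
\end{lemma}
\begin{proof}
We have $\operatorname{dist}(t,\{0,s\})=|t|+|t-s|-|t-s/2|-|s|/2$ and $|t|=\sigma(t)+\sigma(-t)$. So
\[
\Delta_1(z)=d\,\sigma(-z_0)+\sum_{j\ge1}\operatorname{dist}(z_j,\{0,z_0\})
\]
is a probe, and some $z''=\sigma(z_0)(1,x)$ with $x$ Boolean satisfies $\|z-z''\|_1\le\Delta_1(z)$. Index each block by the pairs $i\le j$. Let $\Delta_2$ be the sum, over all blocks and all $i<j$, of
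\[
\sigma(z_{ij}-z_{ii})+\sigma(z_{ij}-z_{jj})+\sigma(z_{ii}+z_{jj}-z_0-z_{ij}).
\]
At $z''$, this expression is zero if $x_{ij}=x_{ii}x_{jj}$, and at least $\sigma(z_0)$ otherwise. Replacing each $x_{ij}$ by $x_{ii}x_{jj}$ gives a valid $z'$ with $\|z''-z'\|_1\le\Delta_2(z'')\le\Delta_2(z)+3d\Delta_1(z)$. Take $\Delta=(3d+1)\Delta_1+\Delta_2$.
\end{proof}

\paragraph{What a GNN can compute.} For $S\ge0$ and $Z=SX$, apply a probe $f$ to the rows of $Z$ and put
\[
[f]^l=S^{l-1}f(Z),\qquad\beta^l=[\sigma(z_0)]^l.
\]
The first layer can compute the units of $f$. These channels are nonnegative, so under identity weights each later layer just multiplies them by $S$. A layer $l\ge2$ can then create the channels $\sigma(\pm[f]^l)$, which are carried forward in the same way. Hence each of the following is the output of a network that does not depend on the nonnegative graph:
\begin{enumerate}[label=(\alph*)]
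\item $[f]^k$, when $f$ is a single unit;
\item $S^{k-l}\sigma(\pm[f]^l)$, for $2\le l\le k$;
\item for $k\ge 2$, $\sigma(Y)$, where $Y$ is a combination of at most $r^C$ vectors $[f]^k$ and $S^{k-l}|[f]^l|$ with $2\le l\le k-1$, with coefficients at most $r^C$ in absolute value.
\end{enumerate}
These networks have $\|\theta_l\|\le r^C$. The output is positively homogeneous in $X$ and in each $\theta_l$. Rescaling the network into $\Theta$ and dividing the features by $\sqrt d$ thus divides the output by at most $r^C$. Our instances have features divided by $\sqrt d$, and we undo this factor, on both graphs, when we evaluate probes.

\subsection{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

\paragraph{The walk of a nonnegative graph.} Let $S\ge0$ have $n$ nodes, let $Z$ be any matrix with valid rows, and let $\omega\ge0$ be a vector with $\mu:=\omega^\top\beta^k>0$. Define a Markov chain $V_k,V_{k-1},\dots,V_1$ by
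\[
\PP(V_k=v)=\frac{\omega_v\beta^k_v}\mu,\qquad\PP(V_{l-1}=u\mid V_l=v)=\frac{S_{vu}\beta_u^{l-1}}{\beta_v^l},
\]
and let $V_{k+1}$ be constant. Row $V_1$ of $Z$ is a positive multiple of $(1,x)$, for a word $x=(x_1,\dots,x_k)\in\Gamma^k$. By induction and homogeneity, $\PP(V_l=v)=(\omega^\top S^{k-l})_v\beta_v^l/\mu$ and $[f]^l_v=\beta_v^l\,\EE[f(1,x)\mid V_l=v]$, with $[f]^l_v=0$ whenever $\beta^l_v=0$. Therefore
\begin{equation}\label{eq:walk}
\omega^\top[f]^k=\mu\,\EE f(1,x),\qquad\omega^\top S^{k-l}|[f]^l|=\mu\,\EE\big|\EE[f(1,x)\mid V_l]\big|.
\end{equation}
For $1\le h\le k$, define the nonnegative quantities
\[
\Mem=\sum_{l=2}^h\ \sum_{j\in\text{block }l}\Big(1-\EE\big|\EE[\varphi_j(1,x)\mid V_l]\big|\Big),\qquad
U(I)=\sum_{l=1}^h\EE\big|\EE[\psi_{l,I}(1,x)\mid V_{l+1}]\big|.
\]
The first is small when $V_l$ remembers the letter $x_l$. The second is small when $x_l$ looks uniform given $V_{l+1}$. A small graph cannot have both properties.

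\begin{lemma}\label{lem:count}
If $n<m^h/2$ and $\Mem\le1/(4k)$, then $\PP_I\big(U(I)\ge1/(8\sqrt m)\big)\ge1/12$.
\end{lemma}
\begin{proof}
For $2\le l\le h$, let $\hat x_l$ be the coordinatewise most likely value of $x_l$ given $V_l$. Coordinate $j$ is wrong with probability $\frac12(1-\EE|\EE[\varphi_j(1,x)\mid V_l]|)$. Hence $\hat x_l=x_l$ for all these $l$, except with probability at most $\Mem/2$.

Let $\nu_l$ be the law of $x_l$ given $V_{l+1}$. Let $\delta_l$ be the total variation distance from the law of $(x_l,\dots,x_h)$ to the uniform law on $\Gamma^{h-l+1}$, with $\delta_{h+1}=0$. Since $x_l$ is a function of $V_1$, the Markov property shows that $\nu_l$ is also its law given $V_{l+1},\dots,V_k$. These variables determine $\hat x_{>l}=(\hat x_{l+1},\dots,\hat x_h)$. So the law of $(x_l,\hat x_{>l})$ is within $\EE\TV(\nu_l,\gamma)$ of $\gamma\otimes\operatorname{law}(\hat x_{>l})$. Replacing $\hat x_{>l}$ by $(x_{l+1},\dots,x_h)$ in both laws gives
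\[
\delta_l\le\delta_{l+1}+\EE\TV(\nu_l,\gamma)+\Mem.
\]
The word takes at most $n$ values, so $\delta_1\ge1-n/m^h\ge1/2$. It follows that $\sum_l\EE\TV(\nu_l,\gamma)\ge1/4$, and by Cauchy--Schwarz
\[
s:=\sum_{l=1}^h\EE\|\nu_l-\gamma\|\ge\frac1{2\sqrt m}.
\]
Now $U(I)=\sum_l\EE|(\nu_l-\gamma)(\chi_I)|$. Lemma~\ref{lem:khin} and Minkowski's inequality give $\EE_IU\ge s/\sqrt3$ and $\EE_IU^2\le s^2$. By the Paley--Zygmund inequality, $U\ge s/(2\sqrt3)\ge1/(8\sqrt m)$ with probability at least $1/12$.
\end{proof}

\paragraph{The instance.} Take the complete $m$-ary tree of depth $k+2$, with the children of each node indexed by $\Gamma$. A node at depth $k$ is a sequence $g_k,\dots,g_1$ read from the root. Give its children the feature $(1,g_1,\dots,g_k)/\sqrt d$. All other features and all labels are zero, and $w$ is uniform on the nodes of depth $1$. In particular $R(\theta^\star)=R(0)=0$.

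Let $S^\downarrow$ average over the children of each node. For both choices of $S$, the rows of $S$ and $S^\downarrow$ at depth at most $k$ differ by at most $4/m$ in $\ell_1$ norm. For $\theta\in\Theta$, let $e_l$ be the largest distance between the two layer-$l$ representations of a node of depth at most $k+1-l$. Then $e_0=0$ and $e_l\le(1+4/m)e_{l-1}+4/m$. For small $\eps$, we get
\begin{equation}\label{eq:down}
|\Phi_\theta(X,S)_v-\Phi_\theta(X,S^\downarrow)_v|\le(1+4/m)^k-1\le\eps\qquad\text{at all training nodes}.
\end{equation}
For $S^\downarrow$, all rows of $Z$ are valid. With $\omega=w$ we have $\mu=1$, the word is uniform, and $V_l=(x_k,\dots,x_l)$. Hence $\Mem=0$ and $U\equiv0$.

\begin{proof}[Proof of i)]
Let $G_c$ be a nonnegative $\eps$-reduction. Taking $\theta=0$ gives $w_c^\top|y_c|\le\eps$. Since outputs are nonnegative, this and \eqref{eq:down} give
\[
|w_c^\top\Phi_\theta(X_c,S_c)-w^\top\Phi_\theta(X,S^\downarrow)|\le3\eps\qquad\text{for all }\theta\in\Theta.
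\]
Apply this to the networks (a) and (b). For every probe $f$ and $2\le l\le k$, the left-hand sides of \eqref{eq:walk} then agree up to $\eta$ for $(S_c,\omega=w_c)$ and for $(S^\downarrow,\omega=w)$. In particular $w_c^\top[\Delta]^k\le\eta$.

Replace the rows of $S_cX_c$ by their roundings. Probes are $r^C$-Lipschitz and all weights are nonnegative, so these left-hand sides change by at most $r^Cw_c^\top[\Delta]^k\le\eta$. The walk of the rounded graph is now defined, with $|\mu-1|\le\eta$. By \eqref{eq:walk} with $h=k$, it satisfies $\Mem\le\eta$ and $U(I)\le\eta$ for every $I$. Since $\eta\sqrt m\to0$, Lemma~\ref{lem:count} forces $n\ge m^k/2$.
\end{proof}

\begin{proof}[Proof of ii)]
Let $h=k-2$ and suppose $n<m^h/2$. Draw $T=12kr$ independent uniform sets $I_1,\dots,I_T$. On any nonnegative graph, define
\[
Y=\frac{\beta^k}{8\sqrt m}-K_0[\Delta]^k-\sum_{l=2}^h\ \sum_{j\in\text{block }l}\Big(\beta^k-S^{k-l}|[\varphi_j]^l|\Big)-\sum_{t=1}^T\sum_{l=1}^hS^{k-l-1}|[\psi_{l,I_t}]^{l+1}|.
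\]
Here $K_0\le r^C$ is the sum of the $\ell_1$-Lipschitz constants of all the probes $\varphi_j$ and $\psi_{l,I_t}$ in the formula. As $h+1=k-1$, the vector $\sigma(Y)$ is the output of a network of type (c). For $S^\downarrow$, we have $Y_v=1/(8\sqrt m)$ at every training node.

Consider now $(S_c,X_c)$. Rounding $Z$ leaves $\beta^k$ unchanged, removes the term $-K_0[\Delta]^k$, and changes the remaining terms by at most $K_0[\Delta]^k$ in total. So rounding can only increase $Y$, and it suffices to show $Y\le0$ after rounding. If $\beta^k_v=0$, then $Y_v=0$. Otherwise, use the walk with $\omega$ the indicator of $v$. By \eqref{eq:walk},
\[
\frac{Y_v}{\beta^k_v}=\frac1{8\sqrt m}-\Mem-\sum_{t=1}^TU(I_t).
\]
If $\Mem>1/(4k)$, this is negative for small $\eps$. If not, Lemma~\ref{lem:count} shows that it is positive with probability at most $(11/12)^T\le e^{-kr}$. Since $n\le2^{kr}$, some choice of $I_1,\dots,I_T$ gives $Y\le0$ at all nodes.

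Rescale this network to $\theta^\circ\in\Theta$. Its output on $(S_c,X_c)$ is zero. For $S^\downarrow$, its output at training nodes is at least $r^{-C}/\sqrt m\ge3\eps$. By \eqref{eq:down}, $R(\theta^\circ)\ge2\eps$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:signed} and~\ref{prop:plain}}\label{app:props}

Split $\Gamma$ into pairs $\{g_i^+,g_i^-\}$, $i\le m/2$. For $\xi\in[-1,1]^{m/2}$, define the probability measure $\mu_\xi(g_i^\pm)=(1\pm\xi_i)/m$.

\begin{proof}[Proof of Proposition~\ref{prop:signed}]
For $\xi\in\{\pm1\}^{m/2}$, let $G_\xi$ have node set $\Gamma$, the identity as propagation matrix, features $(1,g,0,\dots,0)/\sqrt d$, $w=\mu_\xi$ and $y=0$. By the Gilbert--Varshamov bound, there are $2^{cm}$ sign vectors at pairwise Hamming distance at least $m/8$, with $c>0$ absolute. Two of them satisfy $\|\mu_\xi-\mu_{\xi'}\|\ge1/\sqrt m$, so $|(\mu_\xi-\mu_{\xi'})(\chi_I)|\ge1/\sqrt m$ for some $I$ by Lemma~\ref{lem:khin}.

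Let $\Theta_0\subset\Theta$ consist of the rescaled networks (a) for the units of all $\psi_{1,I}$. The losses of $G_\xi$ and $G_{\xi'}$ differ by at least $r^{-C}/\sqrt m>4\eps$ somewhere on $\Theta_0$. Hence $\eps$-reductions of the $2^{cm}$ instances have distinct sign patterns for the numbers $R_c(\theta)-t$, with $\theta\in\Theta_0$ and $t\in\eps\mathbb Z\cap[-1,2]$. There are $P\le\exp(r^C)$ such pairs $(\theta,t)$.

We count the patterns of all instances of size at most $s\le m$ layer by layer, as in \cite{bmm}. There are at most $(s+1)^{2s+1}$ choices for $n$ and the support of $S_c$, each leaving $W\le s(d+2)$ real variables. By Warren's theorem \cite{warren}, $P'$ polynomials of degree at most $q$ in $W$ variables have at most $(CqP')^W$ sign patterns. Once the signs of all earlier pre-activations are fixed for all $\theta\in\Theta_0$, the pre-activations of the next layer are polynomials of degree at most $k+1$. The same then holds for the residuals $H^k_v-y_v$, and finally for $R_c(\theta)-t$ with degree $k+2$. Thus
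\[
2^{cm}\le(s+1)^{2s+1}(CPs)^{(k+2)s(d+2)}\le\exp(sr^C),
\]
which gives $s\ge m/r^C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
In Sec.~\ref{sec:constr}, replace each multilevel sample by $q$ independent draws with coefficients $a_u/(q\pi_u)\ge0$, using $q_0$ draws for the loss. This preserves the envelopes of the roots and the scale $M$. Let $e_l$ be the least number such that $\tau(\hat H-H^l_v)\le e_lb^l_v$ for all $v$. Separating the errors of the children from the sampling error, Lemma~\ref{lem:tau} gives $e_1=0$ and $e_l\le e_{l-1}+2/\sqrt q$. With $q=\lceil64k^2/\eps^2\rceil$, we get $|\EE R_c-R|\le\eps M/4$. Moreover $\tau(R_c-\EE R_c)\le2M/\sqrt{q_0}$, and $R-R_c$ is $2kM$-Lipschitz. A union bound over a net of radius $\eps/(4k)$ succeeds with $q_0=\lceil Cp\,\eps^{-2}\log(2/\eps)\rceil$. The size is $O(q_0q^{k-1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:merge}}

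\begin{proof}[Proof of i)]
Let $\eps'=\eps/(4k+4)$. Take $J,\alpha,K$ as in App.~\ref{app:train} for accuracy $\eps'$ and $\delta=1/2$, and let $n_0$ be the corresponding bound \eqref{eq:size}. For a standard instance, all coefficients are $\pm1/q_t$. So the shape and weights of $T(v,l,J)$ are deterministic and independent of $v$. The message $\hat Z$ at the root depends only on $\theta$ and on at most $n_0$ leaf features in the unit ball. Moving each of these by at most $\rho$ moves $\hat Z$ by at most $K\rho$.

By Theorem~\ref{thm:mp} and the net argument of App.~\ref{app:train}, for each $v$ and $l$ some realization satisfies $\sup_\Theta\|\hat Z-Z_v^l\|\le\eps'$. Round its leaf features, and also $X_v$, to a fixed net of radius $\eps'/K$ in the unit ball. Merge two nodes when these rounded data agree for all $l$. Then $\log n\le(k+1)\,dn_0\log(3K/\eps')$, which is the announced bound.

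Within a super-node, the vectors $X_v$ differ by at most $4\eps'$, and so do the vectors $Z^l_v(\theta)$ for each $l$ and $\theta$. Since $Q^+$ commutes with $\sigma$, the lifted representations satisfy $\tilde H^0=\Pi X$ and $\tilde H^l=\sigma(\Pi S\tilde H^{l-1}\theta_l)$. Write
\[
\Pi S\tilde H^{l-1}-Z^l=\Pi S(\tilde H^{l-1}-H^{l-1})+(\Pi Z^l-Z^l).
\]
As $\Pi S$ is row-stochastic, $e_l=\max_v\|\tilde H^l_v-H^l_v\|$ satisfies $e_0\le4\eps'$ and $e_l\le e_{l-1}+4\eps'$. Hence $e_k\le\eps$.
\end{proof}

\begin{proof}[Proof of ii)]
The instance has two kinds of nodes. Each $g\in\Gamma$ is an \emph{anchor}, with $S_{gg}=1$ and feature $(1,g,0,\dots,0)/\sqrt d$. Each $\xi\in\{\pm1\}^{m/2}$ is a \emph{reader}. Its row of $S$ is the measure $\mu_\xi$ of App.~\ref{app:props}, and its feature has the same form with $(\frac12,\dots,\frac12)$ in place of $g$. The labels are zero and $w$ is uniform on the readers.

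Consider a uniform coarsening with $\sup_\Theta|R-R_c|\le\eps$. Let $\xi$ be a uniform reader and $\bar\xi$ the mean of the readers in its super-node. For a network, let $h(g)$ be the value of $H^{k-1}\theta_k$ at anchor $g$, and $\tilde h(g)$ the corresponding value at its super-node in the coarsened graph. If a super-node has $a$ anchors and $a'\ge1$ readers, its row of $QS$ is within $2a/(a+a')$ of $\mu_{\bar\xi}$ in $\ell_1$ norm. Averaged over the readers, this error is at most $2m2^{-m/2}\le\eps$. So every network with $\|\theta\|\le r^C$ satisfies
\begin{equation}\label{eq:reader}
\big|\EE\,\sigma(\mu_\xi(h))-\EE\,\sigma(\mu_{\bar\xi}(\tilde h))\big|\le\eta.
\end{equation}
We also have $\EE\mu_\xi=\EE\mu_{\bar\xi}=\gamma$ and $|h|,|\tilde h|\le r^C$.

\emph{Almost all anchors are unmerged.} Let $\tilde x(g)\in[0,1]^B$ be the first block of row $g$ of $Q^+(\SMP)^{k-1}QX$. The coordinate $z_0$ of that row is $1$. Consider the network that carries the features through $k-2$ layers, computes $\sigma(\pm(2z_j-z_0))$ at layer $k-1$, and adds the two channels at layer $k$. It has $h\equiv1$ and $\tilde h=|2\tilde x_j-1|$. Summing \eqref{eq:reader} over $j$ shows that the $\gamma$-average of the $\ell_1$ distance from $\tilde x(g)$ to $\{0,1\}^B$ is at most $\eta$.

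Fix $g_0\in\{0,1\}^B$. The $\ell_1$ distance to $g_0$ is affine on the cube. It is at least $1$ for the first block of every node, except for the anchor $g_0$ if there is one. Call a super-node \emph{ordinary} unless it is the singleton $\{g_0\}$. Initially, ordinary super-nodes are at distance at least $1/2$ from $g_0$. The row of $\SMP$ at an ordinary super-node puts mass at least $1-2/m$ on ordinary super-nodes, because anchors point to themselves and readers give mass at most $2/m$ to each anchor. After $k-1$ steps, the distance is thus at least $\frac12(1-2/m)^{k-1}\ge\frac14$. A merged anchor lies in an ordinary super-node for every $g_0$. Hence merged anchors have $\gamma$-measure at most $\eta$.

\emph{Readers need many super-nodes.} Use the networks with $h(g)=\pm(\chi_I(g)-\gamma(\chi_I))$, given by (b) with $f=\psi_{1,I}$ and $l=k$. At an unmerged anchor $\tilde h=h$, so $\EE|\mu_{\bar\xi}(\tilde h-h)|\le\gamma(|\tilde h-h|)\le\eta$. Adding \eqref{eq:reader} for both signs gives
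\[
\EE|(\mu_\xi-\gamma)(\chi_I)|\le\EE|(\mu_{\bar\xi}-\gamma)(\chi_I)|+\eta.
\]
Average over $I$. Since $\|\mu_\xi-\gamma\|^2=2\|\xi\|^2/m^2$, Lemma~\ref{lem:khin} yields
\[
\frac1{\sqrt{3m}}\le\frac{(2\,\EE\|\bar\xi\|^2)^{1/2}}m+\eta.
\]
We finish with the standard level-one inequality. If a set of readers has probability $P$ and mean $a$, Jensen's inequality gives $Pe^{\|a\|^2}\le\EE e^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$, so $\|a\|^2\le2\log(1/P)$. Averaging over super-nodes, $\EE\|\bar\xi\|^2\le2\log n$. Since $\eta\sqrt m\to0$, we obtain $1/(2\sqrt m)\le2\sqrt{\log n}/m$, that is, $\log n\ge m/16$.
\end{proof}

\end{document}
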